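\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Efix}{\mathcal{E}_{\mathrm{fix}}}
\newcommand{\Eemp}{\bar{\mathcal{E}}_{\mathcal{D}}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\dia}{\diamond}
\newcommand{\sh}{\sharp}
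\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reflecting the Derivative: Doubly Wild Refitting\\ without Pilot Error, Radius or Class Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wild refitting bounds the excess risk of a black-box empirical risk minimizer by retraining it on artificial outcomes. Existing guarantees, including the doubly wild refitting theorem of \citet{hs25b}, contain pilot error terms and a localization radius that depend on the unknown target. We remove both. Each of our two refits reflects the loss derivatives on one half of the data, and no noise scale has to be tuned. The resulting fixed-design bound holds for every function class, convex or not, and every penalty, however inaccurate the pilot is. Its deviation term has no logarithmic factor, and a version holds under finite variance. The bound attains the classical complexity-based rate even with the zero function as pilot. For the squared loss with symmetric noise and an exact pilot, its wild term equals twice the true generalization gap in expectation. We prove that no uniformly valid procedure improves this factor of two.
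\end{abstract}

\section{Introduction}

The class from which a modern predictor is selected is often too large for a useful complexity calculation, and its training data may be too scarce to hold out. Wild refitting \citep{wai25} evaluates such a predictor by calling the training procedure again on artificial outcomes. \citet{hs25b} extended the method to asymmetric noise and to losses that are $\alpha$-strongly convex and $\beta$-smooth. For a convex class and $\sigma^2$-sub-Gaussian noise, their main theorem states that, with probability at least $1-6e^{-t^2}$,
\begin{align}\label{eq:old}
\Efix(\hf)\le{}&\frac{\beta}{\alpha}\Big(\Eemp(\hf)+\Opt^\dia(f^\dia_{\rho_1})+\Opt^\sh(f^\sh_{\rho_2})+B_n^\dia(\hf)+B_n^\sh(\hf)\Big)\nonumber\\
&+\Big[(3\sqrt{\log n}+9)r+\|f^\dagger-f^*\|_n\Big]\frac{2\sqrt2\,\beta\sigma t}{\alpha\sqrt n}.
\end{align}
Here $\Efix$ and $\Eemp$ are the excess risk and its empirical version, $f^*$ is the optimal predictor, and $f^\dagger$ is the best predictor in the class.

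The two wild optimisms in \eqref{eq:old} are observable, but the pilot errors $B_n^\dia,B_n^\sh$ are suprema over the class that involve $f^*$. The radius $r$ must be at least the unknown distance $\|\hf-f^\dagger\|_n$, and the scales $\rho_1,\rho_2$ must be tuned until both refits lie at distance $2r$ from $\hf$. The accompanying bound on the radius contains the pilot errors again. Those are controlled only under further conditions, by an argument that uses universal approximation. This leaves the following question:
\begin{center}
\emph{Can two black-box refits certify the excess risk with no pilot error,\\ no unknown radius and no condition on the class, and how tight can such a bound be?}
\end{center}

We construct a statistic $U_n$ from two untuned refits such that, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:main}
\Efix(\hf)\le\frac{\beta}{\alpha}\Big(\Eemp(\hf)+U_n+\frac{2\sigma t}{\sqrt n}\|\hf-f^*\|_n\Big).
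\end{equation}
The class and the penalty are arbitrary, and the norm on the right can be eliminated. For example, unpenalized training over a class containing $f^*$ satisfies
\[
\Efix(\hf)\le\frac\beta\alpha\Big(\sqrt{U_n}+\sigma t\sqrt{8/(\alpha n)}\Big)^2 .
\]
We then show that $U_n$ has the right size, and that the best possible overestimation factor for the squared loss is exactly two.

We place one restriction on the design of the procedure: a pilot may not be fitted to the outcomes that it is used to reflect. The zero function and cross-fitted predictors both qualify, and the evaluated predictor $\hf$ is always trained on all the data.

\section{Related Works}

Our results draw on two lines of research: wild refitting and data-dependent complexity estimates.

Wild refitting descends from the wild bootstrap \citep{wu86,liu88}. \citet{wai25} treated the squared loss and \citet{hs25a} treated Bregman losses, both with symmetric noise. The closest work is \citet{hs25b}, from which we take the model, the use of two refits, and the idea of defining pseudo-outcomes through the loss derivative. That paper lists penalized training as an open problem. Later, \citet{hs26} obtained bounds from refits on small subsamples and extended them to random design, for the squared loss, bounded noise and well-specified classes with decaying Fourier coefficients. The risk bounds in all four papers involve a radius and a pilot error.

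Local Rademacher complexities \citep{bbm05,kol06}, covariance penalties \citep{efr04} and resampling penalties \citep{arl09} also estimate overfitting from the data. We borrow two ideas from this broader literature. The first is to flip the labels of half the sample and retrain, which computes the maximum discrepancy of \citet{bbl02} in binary classification. The second is that a supremum of pointwise confidence bounds is a confidence bound for the supremum \citep[Section~2.2]{klba24}; an analogue in expectation appears in \citet{mmw99}. The excess risk bounds of \citet{klba24} compare two i.i.d.\ samples under a bounded loss and maximize the difference of their empirical risks. In fixed design, two halves of the data need not estimate the same risk, and in regression that maximization is not a training problem. Our construction addresses both obstacles.

\paragraph{Paper Structure:}
Section~\ref{sec:model} gives the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:guar} states the risk bounds and the results on their tightness. All proofs are in the appendices, and none relies on \eqref{eq:old}.

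\paragraph{Notations:}
We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $f_i=f(x_i)$, and identify a function with its vector of values when convenient. For $I\subset[n]$, let $\ip{u}{v}_I=\frac1n\sum_{i\in I}u_iv_i$ and $\|u\|_I^2=\ip{u}{u}_I$. The subscript $n$ stands for $I=[n]$. Products of vectors are coordinatewise, and $\ell_1'$ is the derivative of $\ell$ in its first argument. A variable $X$ is $\sigma^2$-sub-Gaussian if $\EE e^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\RR$.

\section{Model: Penalized ERM over an Arbitrary Class}\label{sec:model}

The dataset $\cD=\{(x_i,y_i)\}_{i=1}^n$ has fixed covariates and independent real outcomes $y_i\sim\PP(\cdot\mid x_i)$. The loss $\ell:\RR\times\RR\to[0,\infty)$ satisfies $\EE\,\ell(z,y_i)<\infty$ for all $z$ and $i$. For a deterministic $f$, set
\[
L_I(f)=\frac1n\sum_{i\in I}\ell(f_i,y_i),\qquad L_n(f)=L_{[n]}(f),\qquad R(f)=\EE L_n(f).
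\]
Let $f^*$ minimize $R$ over all functions. The excess risk and the empirical excess risk are
\[
\Efix(f)=R(f)-R(f^*),\qquad \Eemp(f)=L_n(f)-L_n(f^*).
\]

Fix a nonempty class $\cF$ and a penalty $\pen:\cF\to[0,\infty)$. On any dataset, the black box $\Alg$ returns a minimizer over $\cF$ of the average loss plus $\pen$, measurably in the outcomes. We evaluate $\hf=\Alg(\cD)$. Neither $\cF$ nor $\pen$ has to be convex, and $f^*$ need not belong to $\cF$.

\begin{assumption}\label{ass:loss}
The loss satisfies the following conditions.
\begin{itemize}
\item For each $y$, the map $z\mapsto\ell(z,y)$ is $\alpha$-strongly convex and $\beta$-smooth.
\item For each $z$, the map $y\mapsto\ell_1'(z,y)$ is continuous and tends to $\mp\infty$ as $y\to\pm\infty$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:noise}
Each $w_i:=\ell_1'(f^*_i,y_i)$ is $\sigma^2$-sub-Gaussian.
\end{assumption}

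These are the assumptions of \citet{hs25b}, without their monotonicity condition in $y$. Assumption~\ref{ass:loss} is in force throughout, and we put $\kappa=\beta/\alpha$. By the \emph{squared loss} we mean $\frac12(z-y)^2$, for which $\alpha=\beta=1$.

\begin{proposition}\label{prop:basic}
We have $\EE w_i=0$ for all $i$. Moreover, for every $f$ and every $I\subset[n]$,
\[
L_I(f)-L_I(f^*)\ge\ip{w}{f-f^*}_I+\frac\alpha2\|f-f^*\|_I^2,\qquad \Efix(f)\le\frac\beta2\|f-f^*\|_n^2 .
\]
\end{proposition}

\section{Doubly Wild Refitting via Reflecting the Derivatives}\label{sec:alg}

The algorithm builds two artificial datasets and measures how suboptimal $\hf$ is on each of them. A predictor that has fitted the noise loses its advantage when that noise is reversed.

\paragraph{Perturbation Construction:}
Draw i.i.d.\ Rademacher signs $\eps_1,\dots,\eps_n$ independently of $\cD$, and let
\[
I^\dia=\{i:\eps_i=1\},\qquad I^\sh=\{i:\eps_i=-1\}.
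\]
For each $s\in\{\dia,\sh\}$, choose a pilot $\tf^s$. We call it \emph{admissible} if it is a function of $\eps$, the outcomes outside $I^s$, and auxiliary randomness independent of $(\cD,\eps)$. Examples are the zero function, a pre-trained model, and any model trained on the other half. Pilots need not belong to $\cF$. They are assumed admissible in all our results.

On the half $I^s$, define the pseudo-outcomes $y_i^s$ by
\begin{equation}\label{eq:reflect}
\ell_1'(\hf_i,y_i^s)=-\ell_1'(\hf_i,y_i)+2\beta(\hf_i-\tf^s_i),\qquad i\in I^s.
\end{equation}
For $i\notin I^s$, use one of two schemes:
\begin{itemize}
\item[(A)] keep the outcome, $y_i^s=y_i$;
\item[(B)] solve $\ell_1'(\hf_i,y_i^s)=3\kappa\,\ell_1'(\hf_i,y_i)-2\beta(\hf_i-\tf^s_i)$.
\end{itemize}

For the squared loss, \eqref{eq:reflect} is the reflection $y_i^s=2\tf^s_i-y_i$. With a common pilot $\tf$, Scheme~B then gives the outcomes $y\mp2\eps(y-\tf)$. These are the pseudo-outcomes of Scheme~I in \citet{hs25b} at $\rho_1=\rho_2=1$, although the statistic we compute from them differs. Scheme~A has the optimal constant when the pilots are accurate. Under Scheme~B the bias of the pilot is multiplied by random signs, so a crude pilot suffices.

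\begin{proposition}\label{prop:defined}
Under either scheme, the pseudo-outcomes exist and can be chosen measurably.
\end{proposition}

\paragraph{Model Refitting:}
Let $\cD^s=\{(x_i,y_i^s)\}_{i=1}^n$ and $f^s=\Alg(\cD^s)$. Thus $f^s$ minimizes
\[
J^s(f)=\frac1n\sum_{i=1}^n\ell(f_i,y_i^s)+\pen(f).
\]
From now on, the \emph{wild optimisms} and their sum are
\begin{equation}\label{eq:U}
\Opt^s=J^s(\hf)-J^s(f^s)\ge0,\qquad U_n=\Opt^\dia+\Opt^\sh .
\end{equation}

\begin{algorithm}[ht]
\caption{Doubly Wild Refitting by Reflection}\label{alg:main}
\begin{algorithmic}[1]
\Require Procedure $\Alg$, dataset $\cD$, loss $\ell$, penalty $\pen$, Scheme A or B.
\State Train $\hf=\Alg(\cD)$ and draw the signs $\eps_1,\dots,\eps_n$.
\For{$s\in\{\dia,\sh\}$}
\State Choose an admissible pilot $\tf^s$.
\State Compute $y_i^s$ from \eqref{eq:reflect} for $i\in I^s$, and from the chosen scheme for $i\notin I^s$.
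\State Refit $f^s=\Alg(\cD^s)$ and record $\Opt^s=J^s(\hf)-J^s(f^s)$.
\EndFor
\State Output $U_n=\Opt^\dia+\Opt^\sh$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Admissibility cannot simply be dropped. Take the squared loss, distinct covariates, $N(0,\sigma^2)$ noise, $\pen=0$ and the class of all functions, so that $\hf_i=y_i$. The in-sample pilot $\tf^s=\hf$ leaves every outcome unchanged and gives $U_n=0$. But $\Efix(\hf)-\Eemp(\hf)=\|w\|_n^2\to\sigma^2$, so \eqref{eq:main} fails.
\end{remark}

\section{Statistical Guarantees}\label{sec:guar}

\subsection{Evaluating the Excess Risk in Fixed Design}\label{sub:valid}

The key lemma is deterministic. It says that $\hf$ nearly \emph{maximizes} the loss on the half $I^s$, after subtracting a functional that does not involve the outcomes in that half.

\begin{lemma}\label{lem:key}
For each $s\in\{\dia,\sh\}$ there is a functional $Q^s:\cF\to\RR$, determined by $\eps$, $\tf^s$ and $(y_i)_{i\notin I^s}$, such that
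\[
\sup_{f\in\cF}\big\{L_{I^s}(f)-Q^s(f)\big\}\le L_{I^s}(\hf)-Q^s(\hf)+\Opt^s .
\]
\end{lemma}

The pseudo-outcomes may depend on $\hf$, and hence on all the data, but $Q^s$ does not. As a result, any tail bound for a fixed function transfers to $\hf$ at the price $U_n$.

\begin{lemma}\label{lem:transfer}
Fix a deterministic function $f^\circ$ and $\delta>0$. For each $I\subset[n]$, let $\phi_I(f)$ be a deterministic continuous function of $(f_1,\dots,f_n)$ such that
\[
\PP\big(L_I(f)-L_I(f^\circ)<\phi_I(f)\big)\le\delta\qquad\text{for each fixed }f\in\cF.
\]
Then, with probability at least $1-2\delta$,
\[
\phi_{I^\dia}(\hf)+\phi_{I^\sh}(\hf)\le L_n(\hf)-L_n(f^\circ)+U_n .
\]
\end{lemma}

Our main theorem follows by applying a one-dimensional tail bound. The proofs are in Appendix~\ref{app:valid}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:loss} and~\ref{ass:noise} hold. Take any class, any penalty, any admissible pilots and either scheme. For every $t>0$, with probability at least $1-2e^{-t^2}$, both
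\[
\Efix(\hf)\le\frac{\beta}{\alpha}\Big(\Eemp(\hf)+\Opt^\dia+\Opt^\sh+\frac{2\sigma t}{\sqrt n}\|\hf-f^*\|_n\Big)
\]
and
\begin{equation}\label{eq:solved}
\Efix(\hf)\le\frac{\beta}{\alpha}\bigg(\sqrt{\big(\Eemp(\hf)+\Opt^\dia+\Opt^\sh\big)_+}+\sigma t\sqrt{\frac{8}{\alpha n}}\bigg)^2 .
\end{equation}
If Assumption~\ref{ass:noise} is replaced by $\EE w_i^2\le\sigma^2$ for all $i$, both inequalities hold with probability at least $1-t^{-2}$.
\end{theorem}

As in \eqref{eq:old}, the term $\Eemp(\hf)$ is at most the training error $L_n(\hf)$, and it is nonpositive when $f^*\in\cF$ and $\pen=0$. After either substitution, \eqref{eq:solved} is computable from the outputs of the algorithm and the constants $\alpha,\beta,\sigma$. An overestimate of $\sigma$ affects only the parametric term.

Since $\|\hf-f^*\|_n\le r+\|f^\dagger-f^*\|_n$, our deviation term never exceeds the one in \eqref{eq:old}, and the factor $\sqrt{\log n}$ is gone. Its constant $2$ cannot be reduced below $\sqrt2$. Indeed, for $\cF=\{f\}$, the squared loss and Gaussian noise, $U_n=0$ and $\Efix(f)-\Eemp(f)\sim N(0,\sigma^2\|f-f^*\|_n^2/n)$.

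\begin{remark}\label{rem:inexact}
The proof of Theorem~\ref{thm:main} uses only that $\hf\in\cF$ and $\Opt^s\ge J^s(\hf)-\inf_\cF J^s$. Hence $\hf$ may come from any algorithm, including one stopped early. If the two refits are inexact, the theorem holds after adding their optimization errors to $U_n$.
\end{remark}

If the noise condition holds at every prediction value, the factor $\beta/\alpha$ disappears too. We also obtain a computable bound relative to the best predictor in a misspecified class.

\begin{theorem}\label{thm:one}
Suppose that $\ell_1'(z,y_i)-\EE\,\ell_1'(z,y_i)$ is $\sigma^2$-sub-Gaussian for all $z$ and $i$. For every $t>0$, each of the following holds with probability at least $1-2e^{-t^2}$.
\begin{itemize}
\item[(i)] For any class and penalty, $\Efix(\hf)\le\Eemp(\hf)+U_n+2\sigma t\|\hf-f^*\|_n/\sqrt n$.
\item[(ii)] If $\cF$ and $\pen$ are convex and $f^\dagger$ minimizes $R+\pen$ over $\cF$, then
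\[
(R+\pen)(\hf)-(R+\pen)(f^\dagger)\le\Big(\sqrt{U_n}+\sigma t\sqrt{8/(\alpha n)}\Big)^2 .
\]
\end{itemize}
\end{theorem}

For losses of the form $A(z)-yz+c(y)$, which include the squared loss, the hypothesis of Theorem~\ref{thm:one} is the same as Assumption~\ref{ass:noise}.

\subsection{Bounding the Wild Optimism}\label{sub:size}

Removing terms from \eqref{eq:old} is useful only if $U_n$ is not too large. We compare it first with the offset complexity of \citet{lrs15}. Define
\[
O_n(v)=\sup_{f\in\cF}\Big\{\ip{v}{f-f^*}_n-\frac\alpha8\|f-f^*\|_n^2\Big\},\qquad \cC_n(\tau)=\sup_v\EE\,O_n(v),
\]
where the last supremum is over random vectors with independent $\tau^2$-sub-Gaussian coordinates. When $f^*\in\cF$ and $\pen=0$, the classical argument gives $\EE\,\Efix(\hf)\le\frac43\kappa\,\cC_n(\sigma)$; see \eqref{eq:classical}. The wild optimism attains this rate without knowledge of $\cF$.

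\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{ass:noise} holds, $f^*\in\cF$ and $\pen=0$. Use Scheme~B with a deterministic pilot $\tf^\dia=\tf^\sh=\tf$, and let $M=\max_i|\tf_i-f_i^*|$. Then
\[
\EE\,U_n\le54\,\kappa^4\,\cC_n(3\kappa\sigma+2\beta M).
\]
\end{theorem}

For instance, $\cC_n(\tau)\le2\tau^2d/(\alpha n)$ for any subset of a $d$-dimensional linear space, and $\cC_n(\tau)\le4\tau^2\log|\cF|/(\alpha n)$ for a finite class. If $f^*$ is bounded, the pilot $\tf=0$ already gives these rates, so no model has to be trained on a subsample.

For the squared loss, we can compare $U_n$ directly with the quantity it bounds, the \emph{generalization gap}
\[
\Gamma_n=\Efix(\hf)-\Eemp(\hf)=\ip{y-f^*}{\hf-f^*}_n .
\]

\begin{theorem}\label{thm:two}
Consider the squared loss, and suppose that each $w_i$ is symmetric.
\begin{itemize}
\item[(i)] Under Scheme~A with $\tf^\dia=\tf^\sh=f^*$, we have $\EE\,U_n=2\,\EE\,\Gamma_n$ for every class and penalty.
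\item[(ii)] Under Scheme~A with convex $\cF$ and $\pen$ and any admissible pilots,
\[
\Big|\sqrt{\EE\,U_n}-\sqrt{2\,\EE\,\Gamma_n}\Big|\le\sqrt{2\,\EE\,e_n^2},\qquad e_n^2=\|\tf^\dia-f^*\|_{I^\dia}^2+\|\tf^\sh-f^*\|_{I^\sh}^2 .
\]
\item[(iii)] Let $\cF$ be convex, $f^*\in\cF$ and $\pen=0$. Under Scheme~B with a common deterministic pilot such that $|\tf_i-f_i^*|\le K\,\EE|w_i|$ for all $i$, where $K>0$,
\[
\EE\,U_n\le2(3+2K)^2\,\EE\,\Gamma_n .
\]
\end{itemize}
\end{theorem}

The accuracy of the pilot therefore affects only the size of the bound. In (ii), the ratio $\EE U_n/\EE\Gamma_n$ tends to $2$ whenever $\EE e_n^2=o(\EE\Gamma_n)$. In (iii), even an inconsistent pilot gives the true gap up to a constant.

For comparison, take a $d$-dimensional linear class containing $f^*$, with orthogonal projection $\Pi$, and i.i.d.\ Gaussian noise. Give \eqref{eq:old} the exact pilot and the smallest permitted radius. Each of its wild optimisms is built to dominate a localized supremum, which here equals $2\|\Pi w\|_n\|\Pi(\eps w)\|_n$. Since $\Gamma_n=\|\Pi w\|_n^2$, these two suprema already sum to $(4+o_{\PP}(1))\Gamma_n$ as $d\to\infty$.

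\subsection{Optimality of the Factor Two}\label{sub:lower}

The next theorem covers every statistic, including those that know the class and use unlimited computation.

\begin{theorem}\label{thm:lower}
Consider the squared loss, distinct covariates, $\pen=0$, and the class of all functions with values in $[-1,1]$. For every $c\in(0,2)$ there exist $Y>1$ and a symmetric law $P_0$ on $[-Y,Y]$ with the following property.

Let $\delta\in(0,1)$, let $a_n\to0$ be deterministic, and let $V_n$ be possibly randomized statistics such that
\begin{equation}\label{eq:valid}
\PP\big(\Efix(\hf)\le\Eemp(\hf)+V_n+a_n\big)\ge1-\delta
\end{equation}
whenever the outcomes are independent and lie in $[-Y,Y]$. If the outcomes are i.i.d.\ from $P_0$, then $f^*=0$, $\Gamma_n\ge1$, and
\[
\liminf_{n\to\infty}\PP(V_n\ge c\,\Gamma_n)\ge1-\delta .
\]
On the other hand, Scheme~A with zero pilots satisfies \eqref{eq:valid} with $V_n=U_n$ and $a_n=O(n^{-1/2})$, and it gives $U_n=2\Gamma_n$ almost surely under $P_0$.
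\end{theorem}

The hard instance has a convex, well-specified class, symmetric noise and an exact pilot. Thus no uniformly valid method can lower the constant in Theorem~\ref{thm:two}(i) as $\delta\to0$. The reason is that the same data could have come from skewed noise and a wrong pilot, in which case the gap would be almost twice as large.

\section{Discussion}

Two refits with reflected derivatives bound the fixed-design excess risk with no pilot error, no radius and no convexity of the class. The argument covers penalties and heavy tails, because it needs a tail bound for only one function at a time. For the squared loss, the price of uniform validity is a factor of two in the generalization gap.

Some limitations remain. As in earlier analyses, the refits must be global minimizers, or else their optimization errors must be bounded (Remark~\ref{rem:inexact}). The dependence on $\kappa$ in Theorem~\ref{thm:rate} has not been optimized. Finally, we treat fixed design and full-size refits. It would be useful to know whether reflection can also remove the pilot error from the subsampled, random-design procedure of \citet{hs26}.

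\appendix

\section{Useful Mathematical Tools}

\begin{lemma}\label{lem:linear}
Let $X_1,\dots,X_n$ be independent and centered, and fix $h\in\RR^n$, $I\subset[n]$ and $t>0$. The probability
\[
\PP\Big(\frac1n\sum_{i\in I}X_i<-\frac{\sqrt2\,\sigma t}{\sqrt n}\|h\|_I\Big)
\]
is at most $e^{-t^2}$ if each $X_i$ is $\sigma^2h_i^2$-sub-Gaussian. It is at most $1/(2t^2)$ if $\EE X_i^2\le\sigma^2h_i^2$ for each $i$.
\end{lemma}

\begin{proof}
The normalized sum has sub-Gaussian parameter, respectively variance, at most $\sigma^2\|h\|_I^2/n$. If this is zero, the sum vanishes almost surely. Otherwise apply the Chernoff bound, respectively Chebyshev's inequality.
\end{proof}

The next lemma is the principle of \citet[Section~2.2]{klba24}.

\begin{lemma}\label{lem:sup}
Let $(Z_j)$ be a countable family of random variables and $(m_j)$ real numbers with $\PP(Z_j<m_j)\le\delta$ for every $j$. Then $\PP(\sup_jZ_j<\sup_jm_j)\le\delta$.
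\end{lemma}

\begin{proof}
For a real $u<\sup_jm_j$, choose $k$ with $m_k>u$. Then $\PP(\sup_jZ_j\le u)\le\PP(Z_k<m_k)\le\delta$. Let $u$ increase to $\sup_jm_j$, which may be infinite.
\end{proof}

\section{Proofs in Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Assumption~\ref{ass:loss} gives, for all $z,z_0,y$,
\begin{equation}\label{eq:sandwich}
\frac\alpha2(z-z_0)^2\le\ell(z,y)-\ell(z_0,y)-\ell_1'(z_0,y)(z-z_0)\le\frac\beta2(z-z_0)^2 .
\end{equation}
Take $z_0=f_i^*$ and $y=y_i$. Then $w_i$ is integrable, and $z\mapsto\EE\,\ell(z,y_i)$ has derivative $\EE w_i$ at its minimizer $f_i^*$. Hence $\EE w_i=0$. Now take $z=f_i$. Summing the left inequality over $I$ gives the first bound. Taking expectations in the right inequality and averaging gives the second.
\end{proof}

\section{Proofs in Section~\ref{sec:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:defined}]
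Every equation to be solved has the form $\ell_1'(z,y)=g$ with $z$ and $g$ given. By Assumption~\ref{ass:loss} and the intermediate value theorem, its solution set is nonempty and compact. Choose the smallest solution. It is at most $u$ exactly when $\inf_{y\le u}\ell_1'(z,y)\le g$. By continuity, this infimum can be taken over rational $y$, so the choice is measurable in $(z,g)$.
\end{proof}

\section{Proofs in Section~\ref{sec:guar}}

Throughout this appendix, $\Delta=\hf-f^*$.

\subsection{Proofs in Subsection~\ref{sub:valid}}\label{app:valid}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix $s$ and define
\begin{equation}\label{eq:psi}
\psi_i(z)=\begin{cases}
-\ell(z,y_i)+\beta(z-\tf_i^s)^2,& i\in I^s,\\
\ell(z,y_i),& i\notin I^s,\ \text{Scheme A},\\
3\kappa\,\ell(z,y_i)-\beta(z-\tf_i^s)^2,& i\notin I^s,\ \text{Scheme B}.
\end{cases}
\end{equation}
We claim that, for all $i$ and $z$,
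\begin{equation}\label{eq:major}
\ell(z,y_i^s)-\ell(\hf_i,y_i^s)\le\psi_i(z)-\psi_i(\hf_i).
\end{equation}
In the second case of \eqref{eq:psi}, this is an equality. In the first case, $\psi_i$ is strongly convex with modulus $2\beta-\beta=\beta$. In the third, it is strongly convex with modulus $3\kappa\alpha-2\beta=\beta$. In both of these cases the pseudo-outcome was chosen so that $\ell_1'(\hf_i,y_i^s)=\psi_i'(\hf_i)$. By \eqref{eq:sandwich} and then the strong convexity of $\psi_i$,
\[
\ell(z,y_i^s)-\ell(\hf_i,y_i^s)\le\psi_i'(\hf_i)(z-\hf_i)+\frac\beta2(z-\hf_i)^2\le\psi_i(z)-\psi_i(\hf_i).
\]
This proves \eqref{eq:major}. Now set
\begin{equation}\label{eq:Q}
Q^s(f)=\beta\|f-\tf^s\|_{I^s}^2+\frac1n\sum_{i\notin I^s}\psi_i(f_i)+\pen(f).
\end{equation}
This functional is determined by $\eps$, $\tf^s$ and $(y_i)_{i\notin I^s}$, and
\[
\frac1n\sum_{i=1}^n\psi_i(f_i)+\pen(f)=Q^s(f)-L_{I^s}(f).
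\]
For any $f\in\cF$, the optimality of $f^s$ and \eqref{eq:major} give
\[
-\Opt^s\le J^s(f)-J^s(\hf)\le\big[Q^s(f)-L_{I^s}(f)\big]-\big[Q^s(\hf)-L_{I^s}(\hf)\big].
\]
Rearrange and take the supremum over $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Since $\eps$ is independent of the data, we may fix its value. Fix $s$, write $I=I^s$, and define
\[
Z=\sup_{f\in\cF}\big\{L_I(f)-L_I(f^\circ)-Q^s(f)\big\},\qquad m=\sup_{f\in\cF}\big\{\phi_I(f)-Q^s(f)\big\}.
\]
By \eqref{eq:Q}, both expressions in braces are continuous in $(f_1,\dots,f_n,\pen(f))$. These vectors form a subset of $\RR^{n+1}$, which is separable. Both suprema may therefore be restricted to one deterministic countable subset of $\cF$.

Condition on the auxiliary randomness and on $(y_i)_{i\notin I}$. By admissibility, $Q^s$ and $m$ become deterministic, while the law of $(y_i)_{i\in I}$ is unchanged. The hypothesis and Lemma~\ref{lem:sup} show that $Z\ge m$ with conditional probability at least $1-\delta$. The same bound then holds unconditionally.

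On the event $\{Z\ge m\}$, the fact that $\hf\in\cF$ and Lemma~\ref{lem:key} give
\[
\phi_I(\hf)-Q^s(\hf)\le m\le Z\le L_I(\hf)-L_I(f^\circ)-Q^s(\hf)+\Opt^s .
\]
The term $Q^s(\hf)$ cancels. Add the resulting inequalities for $s=\dia$ and $s=\sh$, and use a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f^\circ=f^*$ and
\[
\phi_I(f)=\frac\alpha2\|f-f^*\|_I^2-\frac{\sqrt2\,\sigma t}{\sqrt n}\|f-f^*\|_I .
\]
Apply Proposition~\ref{prop:basic}, and Lemma~\ref{lem:linear} with $X_i=w_i(f_i-f_i^*)$. The hypothesis of Lemma~\ref{lem:transfer} follows, with $\delta=e^{-t^2}$ in the sub-Gaussian case and $\delta=1/(2t^2)$ in the finite-variance case. Since
\[
\|\Delta\|_{I^\dia}^2+\|\Delta\|_{I^\sh}^2=\|\Delta\|_n^2,\qquad \|\Delta\|_{I^\dia}+\|\Delta\|_{I^\sh}\le\sqrt2\,\|\Delta\|_n,
\]
we obtain, with probability at least $1-2\delta$,
\begin{equation}\label{eq:quad}
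\frac\alpha2\|\Delta\|_n^2\le\Eemp(\hf)+U_n+\frac{2\sigma t}{\sqrt n}\|\Delta\|_n .
\end{equation}
Proposition~\ref{prop:basic} gives $\Efix(\hf)\le\kappa\cdot\frac\alpha2\|\Delta\|_n^2$, which proves the first inequality.

For the second, put $u=\sqrt{\alpha/2}\,\|\Delta\|_n$, $A=\Eemp(\hf)+U_n$ and $b=\sigma t\sqrt{8/(\alpha n)}$. Then \eqref{eq:quad} reads $u^2\le A+bu$, so $u\le\sqrt{A_+}+b$. Since $\Efix(\hf)\le\kappa u^2$, this proves \eqref{eq:solved}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Fix $f$ and $f^\circ$, and let $h=f-f^\circ$. The centered version of $\ell(f_i,y_i)-\ell(f_i^\circ,y_i)$ is
\[
X_i=h_i\int_0^1\Big[\ell_1'(f_i^\circ+uh_i,y_i)-\EE\,\ell_1'(f_i^\circ+uh_i,y_i)\Big]\,du .
\]
Jensen's inequality in $u$ shows that $X_i$ is $\sigma^2h_i^2$-sub-Gaussian. By Lemma~\ref{lem:linear}, we may apply Lemma~\ref{lem:transfer} with $\delta=e^{-t^2}$ and
\[
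\phi_I(f)=\EE\big[L_I(f)-L_I(f^\circ)\big]-\frac{\sqrt2\,\sigma t}{\sqrt n}\|f-f^\circ\|_I .
\]
This function is continuous because the expectation is finite and convex in $(f_1,\dots,f_n)$. With probability at least $1-2e^{-t^2}$, it follows that
\begin{equation}\label{eq:ref}
R(\hf)-R(f^\circ)\le L_n(\hf)-L_n(f^\circ)+U_n+\frac{2\sigma t}{\sqrt n}\|\hf-f^\circ\|_n .
\end{equation}
The choice $f^\circ=f^*$ proves (i).

For (ii), take $f^\circ=f^\dagger$ and let $G=(R+\pen)(\hf)-(R+\pen)(f^\dagger)$. Add $\pen(\hf)-\pen(f^\dagger)$ to both sides of \eqref{eq:ref}. Since $\hf$ minimizes $L_n+\pen$,
\[
G\le U_n+\frac{2\sigma t}{\sqrt n}\|\hf-f^\dagger\|_n .
\]
The function $R+\pen$ is $\alpha$-strongly convex in $\|\cdot\|_n$ on the convex set $\cF$, so $G\ge\frac\alpha2\|\hf-f^\dagger\|_n^2$. Hence $G\le U_n+\sigma t\sqrt{8G/(\alpha n)}$. Solving for $\sqrt G$ gives the claim.
\end{proof}

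\subsection{Proofs in Subsection~\ref{sub:size}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Since $L_n(\hf)\le L_n(f^*)$, Proposition~\ref{prop:basic} gives
\[
\frac\alpha2\|\Delta\|_n^2\le\ip{-w}{\Delta}_n\le O_n(-w)+\frac\alpha8\|\Delta\|_n^2 .
\]
Therefore
\begin{equation}\label{eq:classical}
\alpha\|\Delta\|_n^2\le\tfrac83\,O_n(-w).
\end{equation}

Fix $s$ and let $b=\tf-f^*$. With $\psi_i$ from \eqref{eq:psi}, put $g_i=\psi_i'(\hf_i)=\ell_1'(\hf_i,y_i^s)$ and
\[
\zeta_i=\psi_i'(f_i^*)=\begin{cases}-w_i-2\beta b_i,&i\in I^s,\\ 3\kappa w_i+2\beta b_i,&i\notin I^s.\end{cases}
\]
Each $\zeta_i$ is a function of $(\eps_i,y_i)$, so the $\zeta_i$ are independent. With $\tau=3\kappa\sigma+2\beta M$,
\[
\EE e^{\lambda\zeta_i}\le\cosh(2\beta b_i\lambda)\,e^{9\kappa^2\sigma^2\lambda^2/2}\le e^{\tau^2\lambda^2/2}.
\]
Each $\psi_i'$ is $3\kappa\beta$-Lipschitz, so $\|g-\zeta\|_n^2/\alpha\le9\kappa^4\alpha\|\Delta\|_n^2$. We now use \eqref{eq:sandwich}, Young's inequality, and $\|f^s-\hf\|_n^2\ge\frac12\|f^s-f^*\|_n^2-\|\Delta\|_n^2$, in that order:
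\begin{align*}
\Opt^s&\le\ip{g}{\hf-f^s}_n-\frac\alpha2\|f^s-\hf\|_n^2\\
&\le\ip{\zeta}{\hf-f^s}_n-\frac\alpha4\|f^s-\hf\|_n^2+9\kappa^4\alpha\|\Delta\|_n^2\\
&\le\ip{\zeta}{\Delta}_n+\ip{-\zeta}{f^s-f^*}_n-\frac\alpha8\|f^s-f^*\|_n^2+\Big(\frac14+9\kappa^4\Big)\alpha\|\Delta\|_n^2\\
&\le O_n(\zeta)+O_n(-\zeta)+\Big(\frac38+9\kappa^4\Big)\alpha\|\Delta\|_n^2 .
\end{align*}
By \eqref{eq:classical}, the last term is at most $(1+24\kappa^4)O_n(-w)$. Each of $\zeta$, $-\zeta$ and $-w$ has independent $\tau^2$-sub-Gaussian coordinates. Thus
\[
\EE\,\Opt^s\le(3+24\kappa^4)\,\cC_n(\tau)\le27\kappa^4\,\cC_n(\tau).
\]
Summing over $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\xi=y-f^*=-w$. It is square integrable because the expected loss is finite. For $v\in\RR^n$, define
\begin{align*}
J_v(f)&=\tfrac12\|f-f^*-v\|_n^2+\pen(f),\qquad D(v)=J_v(\hf)-\min_{f\in\cF}J_v(f),\\
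H(v)&=\max_{f\in\cF}\Big\{\ip{v}{f-f^*}_n-\tfrac12\|f-f^*\|_n^2-\pen(f)\Big\}.
\end{align*}
Then $\Opt^s=D(y^s-f^*)$. The function $H$ is deterministic and convex, and it lies between an affine function and $\frac12\|v\|_n^2$. Comparing $J_\xi(\hf)$ with the value at a fixed element of $\cF$ shows that $\EE\|\Delta\|_n^2<\infty$. Hence $H(\xi)$ and $\Gamma_n$ are integrable. Since $\hf$ attains $H(\xi)$,
\begin{equation}\label{eq:D}
D(v)=H(v)-H(\xi)-\ip{v-\xi}{\Delta}_n .
\end{equation}

\emph{Part (i).} Here $y^\dia-f^*=-\eps\xi$ and $y^\sh-f^*=\eps\xi$. By \eqref{eq:D},
\[
U_n=H(-\eps\xi)+H(\eps\xi)-2H(\xi)+2\Gamma_n .
\]
By independence and symmetry, $\pm\eps\xi$ have the same law as $\xi$. Taking expectations gives $\EE U_n=2\,\EE\Gamma_n$.

\emph{Part (ii).} Let $f_v$ minimize $J_v$. Convexity of $\cF$ and $\pen$ gives $J_v(f)\ge J_v(f_v)+\frac12\|f-f_v\|_n^2$ on $\cF$. In particular, $\|\hf-f_v\|_n\le\sqrt{2D(v)}$. For any $d\in\RR^n$,
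\begin{align*}
D(v+d)&=\sup_{f\in\cF}\big\{J_v(\hf)-J_v(f)+\ip{d}{f-\hf}_n\big\}\\
&\le D(v)+\ip{d}{f_v-\hf}_n+\sup_{f\in\cF}\big\{\ip{d}{f-f_v}_n-\tfrac12\|f-f_v\|_n^2\big\}\\
&\le\Big(\sqrt{D(v)}+\|d\|_n/\sqrt2\Big)^2 .
\end{align*}
Exchanging $v$ and $v+d$ yields $|\sqrt{D(v+d)}-\sqrt{D(v)}|\le\|d\|_n/\sqrt2$.

Replacing the pilot $f^*$ by $\tf^s$ shifts $y^s$ by $2(\tf^s-f^*)$ on $I^s$ and leaves it unchanged elsewhere. Hence $\sqrt{\Opt^s}$ changes by at most $\sqrt2\,\|\tf^s-f^*\|_{I^s}$. The claim follows from (i) and the triangle inequality for the norm $(\EE\sum_sX_s^2)^{1/2}$.

\emph{Part (iii).} Let $b=\tf-f^*$ and $c=3+2K$. The two vectors $y^s-f^*$ are $\xi\mp2\eps(\xi-b)$, and they have the same law. Their linear terms in \eqref{eq:D} cancel, and $H\ge0$ because $f^*\in\cF$. Therefore, by convexity of $H$,
\[
\EE U_n\le2\,\EE H\big((1-2\eps)\xi+2\eps b\big)
\le2\Big[\frac3c\,\EE H\Big(c\,\frac{1-2\eps}{3}\,\xi\Big)+\frac{2K}{c}\,\EE H\Big(c\,\frac{\eps b}{K}\Big)\Big].
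\]
The map $a\mapsto\EE H(ca\xi)$ is convex, and by symmetry it equals $\EE H(c\xi)$ at every vertex of $[-1,1]^n$. It is thus at most $\EE H(c\xi)$ on the whole cube. Conditioning on $\eps$, this bounds the first expectation in the bracket. For the second, write $b_i/K=a_i\,\EE|\xi_i|$ with $|a_i|\le1$. Jensen's inequality gives
\[
\EE H(c\,\eps b/K)\le\EE H(ca\eps|\xi|)=\EE H(ca\xi)\le\EE H(c\xi).
\]
Hence $\EE U_n\le2\,\EE H(c\xi)$. Finally, $f^*+(f-f^*)/c\in\cF$ for every $f\in\cF$, so
\[
H(c\xi)\le c^2H(\xi)=c^2\Big(\Gamma_n-\tfrac12\|\Delta\|_n^2\Big)\le c^2\,\Gamma_n .\qedhere
\]
\end{proof}

\subsection{Proofs in Subsection~\ref{sub:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $p\in(0,1)$, let $Y=p^{-2}$. Let $P_+$ put mass $p$ at $Y$ and mass $1-p$ at $-1$. Let $P_-$ be its mirror image, and set $P_0=(P_++P_-)/2$. Under all three laws $|y_i|\ge1$, so $\hf_i=\operatorname{sign}(y_i)$.

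If the outcomes are i.i.d.\ from $P_0$, then $f^*=0$ and $\Gamma_n=\frac1n\sum_i|y_i|\ge1$. This average converges in probability to
\[
\gamma_0=p^{-1}+1-p .
\]
For $\omega\in\{+,-\}^n$, let $P_\omega=\bigotimes_iP_{\omega_i}$. Under $P_\omega$, the gap $\Gamma_n$ is the average of the variables $(y_i-f_i^*)(\operatorname{sign}(y_i)-f_i^*)$, where $f_i^*=\EE y_i$. These are bounded and independent. By mirror symmetry, they have a common law that does not depend on $\omega$. Its mean is
\[
\gamma_1=\operatorname{Cov}_{P_+}\big(y,\operatorname{sign}(y)\big)=2p(1-p)(Y+1)=2(1-p)(p^{-1}+p).
\]
Since $\gamma_1/\gamma_0\to2$ as $p\to0$, we can fix $p$ and $u$ with $c\gamma_0<u<\gamma_1$.

By the law of large numbers, $P_\omega(\Gamma_n>u+a_n)\to1$ uniformly in $\omega$. Together with \eqref{eq:valid}, this gives
\[
\min_\omega P_\omega(V_n>u)\ge1-\delta-o(1).
\]
The event $\{V_n>u\}$ depends only on the data and the randomization, and $2^{-n}\sum_\omega P_\omega=P_0^{\otimes n}$. Hence $P_0^{\otimes n}(V_n>u)\ge1-\delta-o(1)$. Since $P_0^{\otimes n}(c\,\Gamma_n<u)\to1$, the lower bound follows.

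For the last claim, Hoeffding's lemma shows that outcomes in $[-Y,Y]$ satisfy Assumption~\ref{ass:noise} with $\sigma=Y$. Also $\|\Delta\|_n\le Y+1$. Theorem~\ref{thm:main} therefore gives \eqref{eq:valid} for $U_n$ with
\[
a_n=2Y(Y+1)\sqrt{\log(2/\delta)/n}.
\]
Under $P_0$, Scheme~A with zero pilots replaces $y_i$ by $-y_i$ on $I^s$. The refit equals $-\hf_i$ there and $\hf_i$ elsewhere. Thus
\[
\Opt^s=\frac1{2n}\sum_{i\in I^s}\big[(|y_i|+1)^2-(|y_i|-1)^2\big]=\frac2n\sum_{i\in I^s}|y_i| ,
\]
and summing over $s$ gives $U_n=2\Gamma_n$.
\end{proof}

\end{document}
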